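# Two Rounds in One: A Short Proof of the Correctness and Metric Iteration Bound of PACk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PACk is a distributed algorithm for average-linkage Agglomerative Hierarchical Clustering (AHC), due to Wang, Narasayya, He, and Chaudhuri. They show that it returns the same clusters as centralized AHC. For metric distances and their distance-based partitioning, they also show that it needs at most $\lceil len_{max}/2\rceil$ iterations, where $len_{max}$ is the number needed by parallel merging of mutual nearest neighbors. We give short, self-contained proofs of both statements. Ties are broken by labels, and in distance-based partitioning the bound on omitted distances is taken to be at least the partition radius. One distance estimate replaces the original case analysis, and correctness needs no outside theorem on reordering merges.

## 1 INTRODUCTION

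Agglomerative Hierarchical Clustering (AHC) starts from singletons and keeps joining the closest two clusters while they are within a threshold. A distributed implementation saves communication by doing many merges per iteration. MutualNN [3] merges all mutual nearest neighbors at once. PACk, introduced by Wang et al. [8], sends overlapping neighborhoods to workers. Each worker keeps merging for as long as its distance bounds justify doing so.

The main result of [8] has two parts. PACk is exact (their Theorem 2), and with metric distances and distance-based partitioning it finishes within $\lceil len_{max}/2\rceil$ iterations (their Theorem 5). The second part is the harder one. Its proof locates the dependencies of a future cluster through three cases with further subcases, whose details are deferred to a technical report [7].

In this paper we avoid the cases. Suppose that two clusters at distance $h$ are mutual nearest neighbors after one MutualNN iteration. Take a suitable piece $A$ of one of them, and let $d$ be the distance from $A$ to its second nearest neighbor. Then $h\le 3d$, and everything that matters to the merge lies within
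$$3h+d\le 10d$$
of $A$. This is exactly the radius that PACk assigns to $A$.

Our contributions are: (1) We prove correctness, without a metric assumption, by showing directly that mutual nearest neighbors within the threshold in any cut of the dendrogram are siblings. (2) We obtain both the acyclicity of the dependency graph and the exact iteration count of MutualNN from one equivalence. (3) We prove the metric iteration bound, with the original constant 10, from the estimate above. No proof relies on a cited result.

Section 2 fixes notation, and Section 3 recalls PACk, including our conventions for ties and omitted edges. Section 4 contains the proofs, and Section 5 compares them with the original ones. Section 6 covers related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Distances and Weights

The input is a threshold $\theta$ and a finite set of items, with distinct ordered labels and a symmetric nonnegative distance on all pairs. For disjoint clusters, $dist(A,B)$ is the average distance over $A\times B$. We set $dist(A,A)=0$. A cluster carries the largest label among its items. As in [8], pairs are compared lexicographically by the *weight*
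$$w(A,B)=\big(dist(A,B),\ \min(label(A),label(B)),\ \max(label(A),label(B))\big).$$
Neighbors are ranked by weight, so nearest neighbors in a clustering are unique.

For pairwise disjoint clusters,
$$w(Y,A_1\cup\dots\cup A_k)\ \ge\ \min_i w(Y,A_i).\tag{1}$$
Indeed, some $A_i$ is no farther from $Y$ than the union is. Its label is also no larger, so its triple is no larger in any coordinate.

If the item distance is a metric, then $dist$ is a metric on the clusters of any clustering. Positivity is clear, and the triangle inequality follows by averaging $dist(a,c)\le dist(a,b)+dist(b,c)$ over $A\times B\times C$.

### 2.2 Centralized and Distributed AHC

Centralized AHC merges the pair of least weight for as long as some pair is within $\theta$. We call the singletons and the clusters it creates *nodes*. They form a binary forest, the dendrogram, whose roots are the output. Any two nodes are nested or disjoint. Siblings are within $\theta$ of each other, and distinct roots are not.

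**Definition 1 (Ready Pair).** *Two clusters of a clustering $F$ form a* ready pair *if they are mutual nearest neighbors in $F$ and are within distance $\theta$.*

Ready pairs are disjoint. An iteration of MutualNN merges all of them, and we write $M(F)$ for the result.

**Example 1.** *Take the points $0,4,9,15$ on a line, with $\theta=8$. Centralized AHC creates $\{0,4\}$ and then $\{9,15\}$. MutualNN needs two iterations, because $9$ prefers $4$ to $15$ until $4$ has been merged.*

## 3 THE PACk ALGORITHM

This section restates Algorithms 3–6 of [8].

### 3.1 Overview

PACk iterates while two current clusters are within $\theta$. We call the clusters at the start of an iteration *blocks*. The iteration builds possibly overlapping sets of blocks, called *partitions*, and merges locally in each. It then keeps the maximal sets among the blocks and the locally created clusters, and recomputes distances.

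### 3.2 Local Merging

Each block $Y$ of a partition has a list of exact distances to an initial segment of its neighbors. One more entry, the *wildcard*, gives lower and upper bounds for all omitted neighbors. Thus every other block $Z$ has bounds $b_L(Y,Z)\le dist(Y,Z)\le b_U(Y,Z)$.

The *local clustering* starts as the set of all blocks, and only clusters inside the partition may be merged. Bounds, including wildcards, are updated by size-weighted averaging. Unrolling the updates gives
$$b_L(U,W)=\sum_{\text{blocks }Y\subseteq U,\ Z\subseteq W}\frac{|Y||Z|}{|U||W|}\,b_L(Y,Z),\tag{2}$$
and likewise for $b_U$. The entry $(U,W)$ is *exact* if every block of $U$ lists every block of $W$.

An entry *beats* another if its upper bound is below the other's lower bound. Ties follow the weight order: the lighter of two exact entries wins, and before the first merge a listed edge wins against the wildcard.

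The worker merges $U$ and $U'$ when $b_U(U,U')\le\theta$ and their entry beats every other entry in both lists. It does so in any order until no pair qualifies. Because the bounds are valid, **every local merge joins a ready pair of the local clustering**.

### 3.3 Partitioning

In each pair of mutually nearest blocks, the one with the smaller label is a *hub*. Every hub $H$ receives one partition.

**Distance-based partitioning.** Let $s(A)$ be the distance from block $A$ to its second nearest block, or $\infty$ if there is none. Put
$$\rho(H)=\max\{\,10s(A)+dist(A,H)\ :\ A\text{ is a block with }dist(A,H)\le 10s(A)\,\}.\tag{3}$$
The partition consists of the blocks within $\rho(H)$ of $H$. Each of them lists all its neighbors within $\rho(H)$.

In [8], the wildcard records a distance beyond which all omitted neighbors lie, but its value is left implicit. We take this lower bound to be $\rho(H)$, or any larger valid value.

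**Size-limited partitioning.** The partition consists of $H$ and its $k_N\ge1$ nearest blocks. Each of them lists its $k_L\ge1$ nearest neighbors.

Under either rule, a hub and its partner both lie in the hub's partition and head each other's lists. For the first rule, take $A=H$ in (3).

## 4 ANALYSIS OF CORRECTNESS AND ITERATION COUNT

### 4.1 Frontiers and Correctness

**Theorem 1** (Theorem 2 of [8])**.** *With either partitioning rule, PACk terminates and returns the output of centralized AHC. The distance need not be a metric.*

The idea is that PACk never leaves the dendrogram. To express this, we widen the notion of a frontier in [8] to arbitrary cuts.

**Definition 2 (Frontier).** *A* frontier *is a clustering consisting of nodes. A node is* generated *in a frontier $F$ if it is contained in a cluster of $F$.*

Since nodes are nested or disjoint, we have two facts.

- **(F1)** A node is either a union of clusters of $F$ or a proper subset of one. The latter happens exactly when it has a parent generated in $F$.
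- **(F2)** If both children of an ungenerated node are generated, they are clusters of $F$.

**Lemma 1.** *Let $Q$ be the nearest neighbor of $P$ in a frontier $F$. If a node $Z$ disjoint from $P$ satisfies $w(P,Z)<w(P,Q)$, then $Z$ has a parent generated in $F$.*

*Proof.* Otherwise $Z$ is a union of clusters of $F$ other than $P$, and (1) gives $w(P,Z)\ge w(P,Q)$. □

**Lemma 2.** *If $\{P,Q\}$ is a ready pair of a frontier $F$, then $P$ and $Q$ are siblings.*

*Proof.* They are within $\theta$, so they are not both roots. Name them so that centralized AHC merges $P$ no later than $Q$. Let $T$ be the sibling of $P$, and let $F_0$ be the centralized frontier just before their merge. Then $Q$ has no parent generated in $F_0$, so Lemma 1 gives $w(P,T)\le w(P,Q)$.

The node $P\cup T$ is not generated in $F$, so $T$ is a union of clusters of $F$. By (1), one of them has weight at most $w(P,Q)$ to $P$. That cluster must be $Q$, the nearest neighbor of $P$. Hence $Q\subseteq T$, and (F1) applied to $F_0$ gives $Q=T$. □

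*Proof of Theorem 1.* Suppose an iteration starts from a frontier, as the first one does. By Lemma 2, every local clustering remains a frontier. The maximal sets kept at the end are therefore disjoint nodes covering all items, so they form a frontier again.

Each iteration makes progress. The lightest pair of blocks is ready, and it passes the merge test at the start of its hub's local run. So at least one merge occurs, and PACk terminates.

If some node is ungenerated, choose a minimal one. By (F2), its children are current clusters within $\theta$, so PACk continues. The final frontier therefore generates every node and consists of the roots. □

This proof uses only (1), the validity of the bounds, and the initial test at a hub. It thus also covers min-linkage, max-linkage, and any other linkage with $dist(Y,A\cup B)\ge\min(dist(Y,A),dist(Y,B))$, provided valid bounds are maintained.

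### 4.2 Iterations of MutualNN

**Definition 3 (Cluster DAG [8]).** *The vertices are the nodes. A node $X$ with children $P,Q$ has incoming edges from $P$ and $Q$. It also has an incoming edge from each node disjoint from $X$ that has a child $Z$ with*
$$\min\big(w(P,Z),w(Q,Z)\big)<w(P,Q).$$
*We write $len(X)$ for the number of edges on a longest path ending at $X$, and $len_{max}=\max_X len(X)$.*

**Theorem 2** (Theorems 1 and 3 of [8])**.** *This graph is acyclic, and MutualNN takes exactly $len_{max}$ iterations.*

Both claims follow from one equivalence.

**Lemma 3.** *Let $X$ be a node with children $P,Q$ that is not generated in a frontier $F$. Then $\{P,Q\}$ is a ready pair of $F$ if and only if all predecessors of $X$ are generated in $F$.*

*Proof.* The forward direction is Lemma 1, applied to $P$ and to $Q$.

Conversely, $P,Q\in F$ by (F2), and they are within $\theta$. If they are not ready, then without loss of generality some other $Z\in F$ has $w(P,Z)<w(P,Q)$. Apply Lemma 1 to the centralized frontier just before $X$ is created. The parent of $Z$ lies in a cluster of that frontier other than $P$ and $Q$. It is therefore disjoint from $X$ and a predecessor of $X$. But it is not generated in $F$, because $Z\in F$. □

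*Proof of Theorem 2.* Centralized AHC merges ready pairs, so by Lemma 3 it creates each node after all its predecessors. Hence there is no cycle.

By Lemmas 2 and 3, for any frontier $F$, the frontier $M(F)$ newly generates exactly those ungenerated nodes whose predecessors are all generated in $F$. Starting from singletons, MutualNN therefore creates $X$ in iteration $len(X)$. □

### 4.3 Iterations of PACk

In this subsection the item distance is a metric, and PACk uses distance-based partitioning.

**Theorem 3** (Theorem 5 of [8])**.** *For average linkage on a metric, PACk with the distance-based partitioning of Section 3.3 finishes within $\lceil len_{max}/2\rceil$ iterations.*

We show that one PACk iteration does the work of two MutualNN iterations. The next lemma covers both at once.

**Lemma 4.** *Let an iteration of PACk start from $F$. Let $F'$ arise from $F$ by merging any set of its ready pairs, and let $\{P,Q\}$ be ready in $F'$. Then $P\cup Q$ is generated at the end of the iteration.*

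We first record that a worker cannot miss a merge by doing other merges before it.

**Lemma 5.** *Let $S$ be the final local clustering of a partition. Let $E$ be a frontier whose clusters are unions of blocks and are generated in $S$. Let $\{P,Q\}$ be a ready pair of $E$ inside the partition, at distance $h$. Suppose that the wildcard lower bounds of $P$ and $Q$ exceed $h$, and that*
$$(U,W)\text{ is exact or }b_L(U,W)>h\qquad\text{for all }U\in\{P,Q\},\ W\in E\setminus\{U\}.\tag{4}$$
*Then $P\cup Q$ is generated in $S$.*

*Proof.* Otherwise $P,Q\in S$, by Lemma 2 and (F2). The other clusters of $S$ are unions of clusters of $E$, so the pair is ready in $S$ by (1).

Readiness in $E$ gives $b_L\ge h$ for every entry in (4). An average (2) of these entries is therefore exact or has $b_L>h$, so (4) also holds for $S$. In particular, the entries between $P$ and $Q$ are exact, and they beat all others. The worker would not have stopped. □

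*Proof of Lemma 4.* Put $h=dist(P,Q)$. Each cluster of $F'$ is one block or two mutually nearest blocks. Hence, for blocks $Y,Y'$ in the same cluster of $F'$,
$$dist(Y,Y')\le dist(Y,Z)\qquad\text{for every block }Z\ne Y.\tag{5}$$

**The relevant clusters.** Say that two disjoint unions of blocks *touch* if a block of one is within $h$ of a block of the other. Let $R$ be the set of clusters of $F'$ that touch $P$ or $Q$. Since $h$ is an average, some blocks $A\subseteq P$ and $B\subseteq Q$ have $dist(A,B)\le h$. Thus $P,Q\in R$.

Let $E$ be the frontier consisting of $R$ and all remaining blocks. Any $W\in E$ that touches $U\in\{P,Q\}$ belongs to $R\subseteq F'$, and any other $W\neq U$ has $dist(U,W)>h$. So $\{P,Q\}$ is ready in $E$.

Some cluster of $R$ contains a hub $H$. Every two-block cluster does, and if $R$ has none, then $E=F$ and $P$ or $Q$ is a hub.

**The scale.** By symmetry, assume $s(B)\le s(A)$, and put $d=s(A)>0$. By (5), the blocks of $P$ are within $d$ of each other, and so are those of $Q$.

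We claim that $h\le3d$, which is trivial if $d=\infty$. One of the two blocks nearest to $A$, say $Y$, lies outside $P$, and $dist(A,Y)\le d$. Let $W\in F'$ contain $Y$. By (5), all blocks of $W$ are within $d$ of $Y$. Every block of $P$ is thus within $3d$ of every block of $W$, and
$$h\le dist(P,W)\le 3d.$$

**The estimate.** Now let any $W\in R$ touch $U\in\{P,Q\}$, through blocks $Y\subseteq W$ and $Z\subseteq U$. For all blocks $Y'\subseteq W$ and $Z'\subseteq U$, (5) gives
$$dist(Y',Z')\le dist(Y',Y)+dist(Y,Z)+dist(Z,Z')\le h+h+d.\tag{6}$$
Taking $Z'$ to be $A$ or $B$, and using $dist(A,B)\le h$, we obtain
$$dist(Y',A)\le 3h+d\le 10d.\tag{7}$$

In particular $dist(H,A)\le10s(A)$, so (3) yields $\rho(H)\ge 10d+dist(A,H)$. The partition of $H$ therefore has three properties:

- It contains all blocks of all clusters in $R$, by (7).
- The entry $(U,W)$ is exact whenever $W\in R$ touches $U\in\{P,Q\}$, by (6).
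- Its wildcard lower bounds are at least $10d>h$.

**The merges.** Let $S$ be the final local clustering of this partition. A two-block cluster in $R$ comes from a ready pair of $F$, at distance at most $h$ by (5). Every initial entry is exact or a wildcard. Lemma 5, applied to the frontier $F$, shows that this cluster is generated in $S$. Hence all clusters of $E$ are generated in $S$.

It remains to check (4) for $E$. If $W$ touches $U$, the entry is exact. If not, every term $b_L(Y,Z)$ in (2) exceeds $h$, whether it is listed or comes from a wildcard. Lemma 5 now shows that $P\cup Q$ is generated in $S$, and so at the end of the iteration. □

*Proof of Theorem 3.* Apply Lemma 4 with $F'=F$ and with $F'=M(F)$. It shows that an iteration starting from $F$ generates every node generated in $M(M(F))$.

By Lemma 3, if $F$ generates all nodes with $len\le t$, then $M(M(F))$ generates all nodes with $len\le t+2$. So after $i$ iterations, PACk has generated all nodes with $len\le 2i$. Once $2i\ge len_{max}$, its clusters are the roots and it stops. □

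**Corollary 1** (cf. Corollary 1 of [8])**.** *On a metric, the same bound holds for size-limited partitioning under two conditions. In every iteration, its partitions and lists contain those of the distance-based rule, and each wildcard lower bound is the shortest omitted distance ($\infty$ if none is omitted).*

*Proof.* The three properties of the partition of $H$ still hold for the blocks of the clusters in $R$. The proof uses no other lists. □

## 5 COMPARISON WITH THE ORIGINAL PROOF

The only earlier proof of the iteration bound that we know is that of Wang et al. Table 1 follows its description in [8]. We have not examined the detailed proofs in [7].

**Table 1: Structure of the two proofs.**

| Step | Wang et al. [8] | This paper |
|---|---|---|
| Local merges are correct | Appeal to [3, 5] | Lemma 2, proved directly |
| Acyclicity and MutualNN count | Two separate arguments | One equivalence, Lemma 3 |
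| Two levels per iteration | Depth one, then three cases with subcases for depth two | One argument for both depths, Lemmas 4 and 5 |
| The radius $10d$ | Distances bounded case by case | Inequality (7) |

Two choices remove the cases. First, (5) holds equally for one-block and two-block clusters, so we never ask which of $P$ and $Q$ already exist. Second, $R$ is defined by distance alone, so the two children and the clusters that delay their merge obey the same estimate. The Cluster DAG plays no part in Lemma 4 and serves only to count iterations.

## 6 RELATED WORK

Merging mutual nearest neighbors under a reducibility condition such as (1) goes back to Bruynooghe [1]; see also Murtagh [5]. Ding and He [3] use it to perform many merges at once. Müllner [4] proves the correctness of the nearest-neighbor chain algorithm. Sumengen et al. [6] prove the correctness of parallel merging by induction, using one lemma that a mutual pair is eventually merged and another that its merge can be moved earlier. Lemma 2 is a form of this classical principle, stated for arbitrary cuts so that overlapping partitions need no reordering argument.

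Dhulipala et al. [2] study local merges in disjoint partitions for approximate AHC. The proof of their Lemma 4 considers whichever of two clusters is merged first, a device that our Lemma 2 also uses.

The closest work is that of Wang et al. [7, 8]. The algorithm, the three theorems, the corollary, the Cluster DAG, and frontiers are theirs. So is the plan of advancing two levels per iteration by measuring distances in multiples of a second nearest neighbor distance. Our Lemma 1 is a variant of their Lemma 1, and the converse direction of Lemma 3 follows their argument for MutualNN. What we add is the simplified proof, chiefly the uniform argument for Lemma 4.

## 7 CONCLUSION

We have given self-contained proofs that PACk is exact and that, on a metric with distance-based partitioning, it needs at most half the iterations of MutualNN, rounded up. Exactness holds because ready pairs in any frontier are siblings. The iteration bound holds because a merge at distance $h\le 3d$ depends only on blocks within $3h+d$ of a single block.
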